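# Covariate Variances Replace Pure Subjects in Grade of Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grade of membership analysis usually locates the latent simplex by assuming that every extreme profile has a pure subject. Covariates do not remove this assumption as long as only their means are modelled. We show that their variances do. Suppose that each covariate is drawn, like an item, from a randomly selected profile, and that its unknown within-profile variance is common to the profiles. For $K\ge4$ profiles, $K+1$ covariates are then necessary and sufficient for generic identifiability. The membership distribution is unknown and may stay far from the boundary of the simplex, and $K$ items are enough. We also find the minimax error for the item parameters. With $N$ subjects and $W\ge K(K-1)/2$ covariates of strength $\delta$, it is of order
$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{\delta^2+N^{-1}}{\delta^4\sqrt{NW}}\Big\}$$
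for short and long tests alike. A likelihood-free estimator attains this rate without a balance parameter. When covariates are few, higher moments can be exchanged for covariates one for one, and the optimal exponent of $1/\delta$ becomes $1+\lceil K/W\rceil$.

## 1 Introduction

In the grade of membership (GoM) model (Woodbury et al., 1978), each subject is a point in a simplex whose $K$ vertices are the extreme profiles. The responses reveal the affine span of this simplex. They do not reveal its vertices, because another simplex containing the subjects fits equally well. The standard remedies restrict where the subjects lie. One assumes a pure subject at each vertex (Chen and Gu, 2024), sufficiently scattered memberships (Chen et al., 2023), or a Dirichlet law (Nguyen and Ho, 2026). For the difficulties caused by an unrestricted latent distribution, see Cui and Xu (2026).

Xu and Gu (2026) asked what auxiliary covariates add to identifiability and accuracy when no joint likelihood is specified. They showed that covariate means relax the rank condition on the item parameters. However, their Proposition A.1 shows that pure subjects remain necessary, and the multimodal model of Snider et al. (2026) also assumes them. In addition, the error bounds of Xu and Gu need the numbers of items and covariates to diverge.

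We show that covariates can remove both requirements. If a covariate is drawn from a profile chosen according to the membership vector, then mixed subjects are more variable than pure ones. The excess variance is a quadratic function on the latent space that vanishes at every vertex. We estimate the variance functions from subjects in the interior and extrapolate to the $K$ points where they agree. The information comes from the squared entries of the covariate matrix, which heteroskedastic principal component analysis discards.

There are three main results.

1. We find exactly how many covariates identify the model through their variances (Theorem 1). More generally, the ambiguity becomes finite exactly when the covariates supply $K$ moment restrictions in total, however these are allocated (Theorem 2).
2. We find the minimax rate with many covariates (Theorem 3). Consistency requires $\delta\gg\max\{(NW)^{-1/4},(N^3W)^{-1/8}\}$. Thus covariates whose individual effects are below the detection level $N^{-1/2}$ can together locate the simplex.
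3. With a fixed number of covariates of unequal strengths $\delta_l$, the rate is governed by the $K$th largest of the powers $\delta_l^s$, $s\ge2$ (Theorem 4).

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 compares them with the closest earlier work and lists what remains open. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Throughout, $K\ge3$ is fixed and $d=K-1$. We write $\mathbf 1$ for the vector of ones and $e_k$ for the coordinate vectors. Powers and exponentials of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{2,\infty}$ is the largest row norm, and $A^+$ is the pseudoinverse. A statement holds for *generic* $M$ if it holds outside the zero set of a nonzero polynomial. For $J\times K$ matrices we use the loss
$$\ell(\hat\Theta,\Theta)=\min_P J^{-1/2}\|\hat\Theta-\Theta P\|_F,$$
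where $P$ ranges over permutation matrices.

### 2.2 Model set up and motivation

The subjects are $N$ independent copies of $(\pi,R,X)$. The membership vector $\pi$ is unobserved and has an unknown law $G$ on the probability simplex. Given $\pi$, the items $R_1,\dots,R_J$ and the vector $X\in\mathbb R^W$ are independent, and $R_j\sim\text{Bernoulli}(\theta_j^\top\pi)$. The matrices $\Pi$, $\Theta$ and $M$ have rows $\pi_i$, $\theta_j$ and $m_l$.

**Definition 1.** Covariate $l$ has *order* $r_l$ if there is a centred random variable $\varepsilon_l$ such that
$$E[X_l^s\mid\pi]=\pi^\top\mu_{ls},\qquad \mu_{ls}=E(m_l+\varepsilon_l\mathbf 1)^s,\qquad 1\le s\le r_l .$$

Order one is the mean structure $E[X\mid\pi]=M\pi$ of Xu and Gu. Higher orders come from the usual mixed membership mechanism (Erosheva et al., 2004): draw profile $k$ with probability $\pi_k$, then draw $X_l$ from a law with mean $m_{lk}$. The covariate has order $r_l$ if these $K$ laws share their central moments up to order $r_l$. They may differ in every other respect. In particular, order two says that
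$$\operatorname{var}(X_l\mid\pi)=\tau_l^2+m_l^\top V(\pi)m_l,\qquad V(t)=\operatorname{diag}(t)-tt^\top,$$
for an unknown $\tau_l^2$.

For any $t$ with $\mathbf 1^\top t=1$, possibly with negative entries, define polynomials $\kappa_s$ by
$$\log(t^\top e^{zm})=\sum_{s\ge1}\kappa_s(t,m)z^s/s! .$$
Then $\kappa_2(t,m)=m^\top V(t)m$. For $s\ge2$ we have $\kappa_s(e_k,m)=0$ and $\kappa_s(t,c\mathbf 1+\delta m)=\delta^s\kappa_s(t,m)$. Generating functions multiply, so the extrapolated moments $(t^\top\mu_{ls})_s$ have cumulants
$$\kappa_s(t,m_l)+\kappa_s(\varepsilon_l),\qquad 2\le s\le r_l. \tag{1}$$
These take the same value at all $K$ vertices. The question is whether another simplex has this property.

### 2.3 Covariate-assisted estimation without pure subjects

Partition the items into blocks $I_1,I_2,I_3$, each of size at least $d$. Put $y_b=R_{I_b}/\sqrt{|I_b|}$, and let $\hat C_{bc}$ be the sample covariance of $y_b$ and $y_c$. For the constant $\lambda$ in Assumption 2 below, the candidate simplices are
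$$\mathcal A=\Big\{(a_1,\dots,a_K)\in(\mathbb R^d)^K:\ \|a_k\|\le1,\ \Big\|\sum_kv_ka_k\Big\|\ge\frac{\lambda^3\|v\|}{2\sqrt K}\ \text{ for all }v\perp\mathbf 1\Big\}.$$

**Algorithm 1.**

1. Let $\hat U$ contain the top $d$ left singular vectors of $\hat C_{12}$. Put $F_b=(\hat C_{b1}\hat U)^+$ for $b=2,3$.
2. For a variable $Z$, put $\hat\beta(Z)=F_b\,\widehat{\operatorname{cov}}(y_b,Z)$. Here $b=3$ if $Z$ is an item in $I_2$, and $b=2$ otherwise.
3. Form a function $\hat S$ on $\mathbb R^d$ in one of two ways.
   - *Separate version.* Let $\hat S(a)$ list, for every $l$, the cumulants of orders $2,\dots,r_l$ of the moment sequence $\overline{X_l^s}+a^\top\hat\beta(X_l^s)$. Bars denote sample means.
   - *Pooled version.* Split the subjects into four nearly equal folds, indexed by $h$. Put $\hat x_l^{(h)}=F_2\,\widehat{\operatorname{cov}}_h(y_2,X_l)$ and $\hat s_l=F_2\,\widehat{\operatorname{cov}}_3\big(y_2,(X_l-\bar X_l^{(4)})^2\big)$. Set
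$$\hat S(a)=\frac1W\sum_l\big\{a^\top\hat s_l-(a^\top\hat x_l^{(3)})(a^\top\hat x_l^{(4)})\big\}\,\hat x_l^{(1)}\hat x_l^{(2)\top}.$$
4. Choose $(\hat a_k)\in\mathcal A$ to minimize $\max_k\|\hat S(a_k)-\hat S(a_K)\|$.
5. Let $\hat\theta_{jk}$ be $\bar R_j+\hat a_k^\top\hat\beta(R_j)$, truncated to $[0,1]$. Let $\hat\pi_i$ minimize $\|R_i-\hat\Theta\pi\|$ over the simplex, where $R_i$ is the response vector of subject $i$.

Step 2 is an instrumental variable regression on the latent position. Step 4 replaces vertex hunting. It is nonconvex, but it has only $K(K-1)$ variables whatever $N$, $J$ and $W$ are. The algorithm does not use the strengths of the covariates.

## 3 Theoretical guarantees for the proposed method

### 3.1 Identifiability

A pair $(\Theta',M')$ is *compatible* if it belongs to a model with the same $K$ and the same orders that gives the same law of $(R,X)$. No further condition is placed on that model. The true model is *identifiable* if every compatible pair is a common column permutation of $(\Theta,M)$.

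**Assumption 1.** The matrix $\Sigma=\operatorname{cov}(\pi)$ has rank $K-1$. The columns of $\Theta$ remain affinely independent after any one row is deleted.

This permits $J=K$, and $G$ may be supported in an arbitrarily small interior region.

**Theorem 1 (Identification from variances).** *Suppose that Assumption 1 holds and all covariates have order two. Put $W_*=3$ if $K=3$, and $W_*=K+1$ if $K\ge4$.*

*(a) If $W\ge W_*$, the model is identifiable for generic $M$.*

*(b) If $W<W_*$, there are a law $G$, noise laws, and a nonempty open set of $(\Theta,M)$ on which it is not identifiable.*

For general orders, consider vectors $n=(n_1,\dots,n_W)$ of nonnegative integers, and write $|n|=\sum_ln_l$. Call $n$ *decisive* if, for some $l$, either $n_l\ge K$, or both $n_l\ge1$ and $|n|-n_l\ge K$. Write $r-1=(r_l-1)_l$.

**Theorem 2 (Exchanging covariates for moments).** *Suppose that Assumption 1 holds, and put $\nu=\sum_l(r_l-1)$. The following hold for generic $M$.*

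*(a) If $\nu\ge K$, only finitely many pairs are compatible.*

*(b) If $r-1$ is decisive, the model is identifiable.*

*(c) Let $\nu<K$. Suppose that $G$ has compact support in the open simplex, that $0<\theta_{jk}<1$, and that each $\varepsilon_l$ has infinite support. Then the compatible pairs contain a manifold of dimension $(K-1)(K-\nu)$.*

Means alone correspond to $\nu=0$ and leave $K(K-1)$ free parameters. Each further restriction removes $K-1$ of them. The exceptional set of $M$ does not depend on $G$, $\Theta$ or the noise.

### 3.2 Finite-sample estimation error bounds

Fix $\lambda\in(0,1)$.

**Assumption 2.** For all $v\perp\mathbf 1$ and $b=1,2,3$,
$$v^\top\Sigma v\ge\lambda\|v\|^2,\qquad \|\Theta_{I_b}v\|\ge\lambda\sqrt{|I_b|}\,\|v\|.$$
Moreover, $E[X_l^{2r_l}\mid\pi]\le1/\lambda$ almost surely for every $l$.

For $0<\delta\le1$, let $\mathcal Q(\delta)$ be the class of models satisfying Assumption 2 and two further conditions.

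- The covariates have order two and are mutually independent given $\pi$.
- We have $m_l=c_l\mathbf 1+\delta m_l^0$ with $c_l\in\mathbb R$ and $\|m_l^0\|\le1$, and
$$\frac1W\sum_l(m_l^{0\top}Am_l^0)^2\ge\lambda\|A\|_F^2\quad\text{for all symmetric $A$ with }A\mathbf 1=0. \tag{2}$$

**Theorem 3 (Many covariates).** *Let $N\ge8$ and $W\ge K(K-1)/2$, and put*
$$\rho=\min\Big\{1,\ \frac1{\sqrt N}+\frac{\delta^2+N^{-1}}{\delta^4\sqrt{NW}}\Big\}.$$
*The pooled estimator satisfies $\sup_{\mathcal Q(\delta)}E\,\ell(\hat\Theta,\Theta)^2\le C\rho^2$. If $\lambda\le\lambda_0(K)$, every estimator satisfies $\sup_{\mathcal Q(\delta)}E\,\ell(\hat\Theta,\Theta)^2\ge c\rho^2$. The constants depend only on $K$ and $\lambda$.*

The rate does not involve $J$. Hence $3(K-1)$ items suffice, and more items cannot compensate for weak covariates. If $N\delta^2\ge1$ and $W\delta^4\ge1$, the rate is $N^{-1/2}$, as it would be if $\Pi$ were observed.

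For $W\gg N$, the signal condition that Xu and Gu impose on the covariates reads $\delta\gg(NW)^{-1/4}$, up to logarithms. Locating the simplex without pure subjects needs the strictly stronger condition $\delta\gg(N^3W)^{-1/8}$.

With many covariates, the within-profile variances need only be equal on average.

**Corollary 1.** *In $\mathcal Q(\delta)$, allow $\operatorname{var}(X_l\mid\pi)$ to contain an extra term $\omega_l^\top\pi$ with $\|\omega_l\|\le\delta/\lambda$. The upper bound then holds with $\rho$ replaced by*
$$\rho+\delta^{-2}\Big\|\frac1W\sum_l\omega_l\otimes m_l^0\otimes m_l^0\Big\|_F .$$
*If the $\omega_l$ are independent and centred given $M$, the added term has root mean square at most $C/(\delta\sqrt W)$.*

Now fix $W$ and orders such that $r-1$ is decisive. Let $\mathcal M$ be a compact set with nonempty interior inside the generic set of Lemma A.3. For $\delta_1,\dots,\delta_W\in(0,1]$, let $\mathcal P$ consist of the models that satisfy Assumption 2 and have $m_l=c_l\mathbf 1+\delta_lm_l^0$ with $M^0\in\mathcal M$. Here the covariates may depend on one another arbitrarily.

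For nonzero $n\le r-1$, put $\delta(n)=\min_{l:n_l\ge1}\delta_l^{n_l+1}$, and define
$$\gamma=\max_{|n|=K}\delta(n),\qquad \gamma_+=\max_{n\text{ decisive}}\delta(n)\le\gamma .$$
Thus $\gamma$ is the $K$th largest of the numbers $\delta_l^s$, $2\le s\le r_l$, counted with multiplicity.

**Theorem 4 (Few covariates).** *The separate estimator satisfies*
$$\sup_{\mathcal P}\Pr\Big\{\ell(\hat\Theta,\Theta)>\frac{Cx}{\gamma\sqrt N}\Big\}\le x^{-2}$$
*for $1\le x\le c\gamma_+\sqrt N$, and for all $x\ge1$ if $\gamma_+=\gamma$. For sufficiently small $\lambda$, every estimator satisfies*
$$\sup_{\mathcal P}\Pr\Big\{\ell(\hat\Theta,\Theta)\ge c\min\Big(1,\frac1{\gamma\sqrt N}\Big)\Big\}\ge\frac14 .$$
*The constants do not depend on $N$, $J$ or the strengths $\delta_l$.*

If all strengths equal $\delta$ and all orders exceed $K$, then $\gamma=\delta^{1+\lceil K/W\rceil}$. In this case $\gamma_+=\gamma$ when $W=1$ or $\lceil K/W\rceil=\lceil K/(W-1)\rceil$, which includes every $W>K$. For the other values of $W$, the bounds match once $N\gtrsim\gamma_+^{-2}$.

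**Corollary 2 (Membership scores).** *Under Assumption 2, let $P$ attain the minimum in $\ell(\hat\Theta,\Theta)$. For $N\ge2$, with probability at least $1-N^{-10}$,*
$$\|\hat\Pi-\Pi P\|_{2,\infty}\le C\big\{\ell(\hat\Theta,\Theta)+\sqrt{\log N/J}\big\}.$$

### 3.3 Discussion of assumptions

Order two is an assumption beyond the model of Xu and Gu, and Theorem 2(c) shows that some addition is needed. It suits continuous covariates generated in the same way as the items. It generally fails when noise of constant variance is added to $m_l^\top\pi$, as in their Gaussian simulations.

Condition (2) says that the loadings do not concentrate near a quadric cone. For large $W$ and small $\lambda$, it holds with high probability when the $m_l^0$ are drawn independently from a density on the unit ball. The lower bounds use logistic noise and small perturbations of it, so they do not rely on irregular distributions.

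## 4 Discussion

Henry et al. (2014) describe a $K(K-1)$-dimensional ambiguity for mixtures whose weights vary with an observed variable. The closest ways of resolving it are the following. Chen, Hu and Lewbel (2008) use low-order moment restrictions for two latent classes. Chen, Hu and Lewbel (2009) treat $K$ classes with noise independent of the class. Gassiat and Rousseau (2016) identify translation mixtures with an unknown common noise law from dependent pairs, and obtain root-$N$ estimators.

The idea that a shared noise law can fix the latent coordinates is therefore theirs. We add that shared variances suffice, together with the exact number of covariates needed, the exchange between covariates and moments, and minimax rates for weak or numerous covariates.

Several tools are also borrowed. Identification through heteroskedasticity appears, for different models, in Rigobon (2003). Instrumenting one block of indicators by another goes back to Madansky (1964), and split-sample instruments to Angrist and Krueger (1995). Moment matching is a standard source of lower bounds for mixtures (Heinrich and Kahn, 2018).

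Three questions remain. We do not know whether $\nu\ge K+1$ gives generic uniqueness for every allocation of moments. The rate in Theorem 4 is not determined for all sample sizes when $\gamma_+<\gamma$. Finally, we have not tracked the dependence on $K$.

## A Some auxiliary lemmas

Let $\mathcal T$ be the set of invertible complex $K\times K$ matrices with $T\mathbf 1=\mathbf 1$. The rows $t_k$ of $T$ represent the vertices of a competing simplex. Define
$$\Phi_n(T,M)=\big(\kappa_s(t_k,m_l)-\kappa_s(t_K,m_l)\big)_{k<K,\ l\le W,\ 2\le s\le n_l+1}.$$
At $T=I$, the derivative of $\kappa_s(t_k,m_l)$ in a direction $A$ with $A\mathbf 1=0$ is $\sum_jA_{kj}(m_{lj}-m_{lk})^s$.

**Lemma A.1.** *Let $T\in\mathcal T$ satisfy $\|T\|,\|T^{-1}\|\le C_0$ and $\max_k\|V(t_k)-V(t_K)\|\le\zeta$. Then $\|T-P\|\le C\zeta$ for a permutation matrix $P$, where $C$ depends on $K$ and $C_0$.*

*Proof.* Let $v_1,\dots,v_K$ be the columns of $T$. The off-diagonal entries of $V$ give $v_a\circ v_b=g_{ab}\mathbf 1+O(\zeta)$ for $a\ne b$, where $\circ$ is the entrywise product. Choose $c\notin\{a,b\}$. Computing $v_a\circ v_b\circ v_c$ in two ways gives $g_{ab}v_c-g_{ac}v_b=O(\zeta)$. Multiplying by $T^{-1}$ shows that $g_{ab}=O(\zeta)$.

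Each row has an entry of modulus at least $1/K$, so its other entries are $O(\zeta)$. Each row is therefore within $O(\zeta)$ of a coordinate vector. For small $\zeta$ these vectors are distinct, because $T^{-1}$ is bounded. For other $\zeta$ the claim is trivial. ∎

**Lemma A.2.** *If $|n|=K$, the derivative of $\Phi_n(\cdot,M)$ at $I$ is invertible for generic $M$.*

*Proof.* The derivative is square and its determinant is a polynomial in $M$. It suffices to find one complex $M$ for which
$$A\mathbf 1=0,\qquad \sum_jA_{kj}(m_{lj}-m_{lk})^s=c_{ls}\quad(\text{all }k,l,\ 2\le s\le n_l+1)$$
force $A=0$, whatever the constants $c_{ls}$ are.

*The configuration.* Discard covariates with $n_l=0$, and suppose that $w$ remain. Partition $\{1,\dots,K\}$ into sets $D_1,\dots,D_w$ with $|D_l|=n_l$, taking indices modulo $w$. On $D_l$, let $m_l$ run through the $n_l$th roots of unity. If $w\ge2$, let $m_l$ be $0$ on $D_{l+1}$ and $1$ on the remaining sets. Put $b_l(k)=\sum_{j:m_{lj}=0}A_{kj}$.

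Suppose that $x=m_{lk}\ne0$. The polynomial $y\{(y+x)^{n_l}-1\}$ contains only the powers $y^2,\dots,y^{n_l+1}$. At $y=m_{lj}-x$ it equals $x$ if $m_{lj}=0$, and zero otherwise. Hence
$$x\,b_l(k)=\sum_{i=1}^{n_l}\binom{n_l}{i}c_{l,i+1}x^{n_l-i}. \tag{3}$$

*All $c_{ls}$ vanish.* If $w=1$, then $b_1\equiv0$, and the right side of (3) has degree below $K$ and $K$ roots. So its coefficients vanish.

Let $w\ge2$, and put $s_l=\max(n_l,2)$. For $k\in D_{l+1}$ we have
$$c_{l,s_l}=\sum_{j\notin D_{l+1}}A_{kj}=-b_l(k).$$
Together with (3), this shows that $b_l(k)$ depends on $k$ only through $m_{lk}$. Also $\sum_lb_l(k)=0$, and every $m_h$ with $h\ne l$ is constant on $D_l$. Thus $b_l(k)$ equals a constant $b_l$ on $D_l$, and hence everywhere outside $D_{l+1}$.

Now (3) holds with $b_l(k)=b_l$ at all $n_l$th roots of unity. It follows that $c_{l,s_l}=b_l/n_l$ and that the other $c_{ls}$ vanish. Put $b=\sum_lb_l$. The row sum at $k\in D_{l+1}$ gives $b-b_l-b_l/n_l=0$. Therefore
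$$b_l=\frac{n_l}{n_l+1}\,b,\qquad b=b\sum_l\frac{n_l}{n_l+1}.$$
The last sum exceeds one, since $w\ge2$ and $K\ge3$. So $b=0$, and all $c_{ls}$ vanish.

*Conclusion.* Fix $k$ and $l$. The vector $m_l$ takes at most $n_l$ values other than $m_{lk}$. By the Vandermonde determinant and $A\mathbf 1=0$, row $k$ of $A$ sums to zero on each level set of $m_l$. If $w=1$, the level sets are singletons. Otherwise they include every $D_l$ and all but at most one singleton in each $D_l$. In both cases $A=0$. ∎

**Lemma A.3.** *For generic $M$, the following hold for every $n$.*

*(i) If $|n|\le K$, the derivative of $\Phi_n(\cdot,M)$ at $I$ is onto.*

*(ii) If $|n|\ge K$, then $\Phi_n(\cdot,M)$ has finitely many zeros in $\mathcal T$.*

*(iii) If $n$ is decisive, these zeros are the permutation matrices.*

*Proof.* Increasing $n$ only adds equations, so finitely many $n$ need checking. Part (i) follows from Lemma A.2 after increasing $n$ until $|n|=K$.

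For the rest we use two standard facts. First, a polynomial map between smooth irreducible complex varieties whose derivative is invertible somewhere has a finite fibre through every point of a nonempty Zariski open set. Second, projections of constructible sets are constructible (Chevalley's theorem), and a constructible null set lies in a proper algebraic set.

(ii) Take $|n|=K$. For $B\in\mathcal T$ and $c=(c_{ls})_{2\le s\le n_l+1}$, let $\Psi(B,M,c)$ list the coefficients of $z,\dots,z^{n_l+1}$ in
$$\exp\Big(\sum_sc_{ls}z^s/s!\Big)\,Be^{zm_l},\qquad l=1,\dots,W .$$
The domain and target both have dimension $K^2+KW$. A direction $(A,\dot M,\dot c)$ in the kernel of the derivative at $(I,M,0)$ satisfies
$$\sum_s\dot c_{ls}z^s/s!+z\dot m_{lk}+\sum_jA_{kj}e^{z(m_{lj}-m_{lk})}=O(z^{n_l+2}).$$
For generic $M$, Lemma A.2 gives $A=0$, and then $\dot M=0$ and $\dot c=0$. Hence, for generic $M$, some point $(B,M,c)$ lies in a finite fibre. Each zero $T$ of $\Phi_n(\cdot,M)$ gives a different point
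$$\big(BT^{-1},\ MT^\top,\ (c_{ls}+\kappa_s(t_K,m_l))\big)$$
of that fibre. This proves (ii).

(iii) First suppose that $n_l\ge1$ and $|n|-n_l\ge K$. By (ii), for almost every value of the other rows of $M$, their equations leave finitely many $T$. If such a $T$ is not a permutation, Lemma A.1 gives $V(t_k)\ne V(t_K)$ for some $k$. The equation $m_l^\top\{V(t_k)-V(t_K)\}m_l=0$ then holds only for a null set of $m_l$. The set of bad $M$ is thus null, and it is constructible.

Next suppose that $n_l\ge K$ and that $m=m_l$ has distinct entries. For a zero $T$, put $m'=Tm$. Then
$$Te^{zm}=u(z)e^{zm'}+O(z^{K+2}),\qquad u(z)=1+\sum_{s=2}^{K+1}u_sz^s,$$
for some $u_s$. Equivalently, $Tp(m)=(u(\partial)p)(m')$ for polynomials $p$ of degree at most $K+1$. The vectors $p(m)$ span $\mathbb C^K$ and $T$ is invertible, so $m'$ has distinct entries.

Let $p_0(x)=\prod_j(x-m_j)$. Both $u(\partial)p_0$ and
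$$u(\partial)(xp_0)=x\,u(\partial)p_0+u'(\partial)p_0$$
vanish at the entries of $m'$. So $u'(\partial)p_0$ has $K$ roots and degree below $K$, and must be zero. The polynomials $p_0',\dots,p_0^{(K)}$ are independent, so $u=1$. Thus $m'$ is a permutation of $m$, and $Tp(m)=p(m')$ shows that $T$ is that permutation. ∎

## B Proofs of identifiability

**Lemma B.1.** *(i) Suppose that Assumption 1 holds, $\nu\ge K$, and $M$ is as in Lemma A.3. Every compatible pair equals $(\Theta T^\top,MT^\top)$ for a real zero $T$ of $\Phi_{r-1}(\cdot,M)$.*

*(ii) For any $\nu$, a real zero $T$ gives a compatible pair if three conditions hold: $T^{-\top}\pi\ge0$ almost surely; $\Theta T^\top$ has entries in $[0,1]$; and the numbers (1) at $t=t_K$ are cumulants of centred distributions.*

*Proof.* (i) The vectors $m_l^s$, $0\le s\le r_l$, span $\mathbb R^K$. Indeed, if $v\neq0$ were orthogonal to them, $e_1v^\top$ would lie in the kernel of the derivative of $\Phi_{r-1}$ at $I$, contrary to Lemma A.3(i) with $|n|=K$. By triangularity, the $\mu_{ls}$ also span $\mathbb R^K$, where $\mu_{l0}=\mathbf 1$.

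Put $\tilde R=(1,R^\top)^\top$ and $H=E[\tilde R\pi^\top]$. By Assumption 1, $H$ has rank $K$, even after the row of any one item is deleted. Use primes for the competing model. Then
$$H\mu_{ls}=E[\tilde RX_l^s]=H'\mu'_{ls}.$$
So the column space of $H'$ contains that of $H$. Hence $H=H'T$ for an invertible $T$, and $\mu'_{ls}=T\mu_{ls}$. Taking $s=0,1$ gives $T\mathbf 1=\mathbf 1$ and $m_l'=Tm_l$. By (1), $\kappa_s(t_k,m_l)+\kappa_s(\varepsilon_l)=\kappa_s(\varepsilon_l')$ for every $k$, so $T$ is a zero. Finally,
$$H'_{-j}T\theta_j=E[\tilde R_{-j}R_j]=H'_{-j}\theta_j',$$
and $H'_{-j}$ has rank $K$. Thus $\theta_j'=T\theta_j$.

(ii) Keep the same $(R,X)$ and use $T^{-\top}\pi$ as the membership vector. Definition 1 holds by (1). ∎

**Proof of Theorem 2.** Parts (a) and (b) follow from Lemmas A.3 and B.1.

For (c), Lemma A.3(i) shows that the real zeros near $I$ form a manifold of dimension $(K-1)(K-\nu)$. The first two conditions of Lemma B.1(ii) hold near $I$. For the third, the first $r_l$ moments of $\varepsilon_l$ form an interior point of the convex set of moment vectors. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with expectation zero, contradicting infinite support. Finally, the affine map $T\mapsto\Theta T^\top$ is injective on $\mathcal T$ by Assumption 1. ∎

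**Proof of Theorem 1.** Theorem 2 covers $W\ge K+1$ and $W<K$. If $W=K=3$, the quadratic forms $V(t_k)-V(t_K)$ on the plane $\mathbb R^3/\mathbf 1$ vanish in three distinct directions. They are therefore zero, and Lemma A.1 applies.

Let $W=K\ge4$, and start from $M=I$. With $u=\mathbf 1-2t$, we have $\kappa_2(t,e_l)=(1-u_l^2)/4$. Put $a=K-2$ and define
$$u_k=\big(a(2e_k-\mathbf 1),\ a^2\big)\quad(k<K),\qquad u_K=(a\mathbf 1,\ -a^2),$$
where the first blocks lie in $\mathbb R^{K-1}$. Each $u_k$ has coordinate sum $K-2$. They are independent, since $u_k+u_K=(2ae_k,0)$, and their entrywise squares agree. So the rows $t_k=(\mathbf 1-u_k)/2$ form a zero $T\in\mathcal T$. It is not a permutation, because $a\ge2$.

The barycentre $\mathbf 1/K$ is interior to this simplex. Indeed, it corresponds to $u=(a/K)\mathbf 1$, which lies strictly between $u_K$ and the average of $u_1,\dots,u_{K-1}$.

The derivative at $T$ is invertible. A kernel vector $A$ satisfies $u_{kl}A_{kl}=c_l$, so $A_{kl}=u_{kl}c_l/u_{Kl}^2$. Zero row sums and the independence of the $u_k$ give $c=0$. By the implicit function theorem, the zero persists for $M$ near $I$. Lemma B.1(ii) applies when $G$ is supported near the barycentre, the entries of $\Theta$ are near $1/2$, and the noise variances are large. ∎

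## C Proofs of the estimation guarantees

Let $\bar\pi=E\pi$. Let $\eta_0$ be the sum of the Euclidean or Frobenius sampling errors of $\bar y_b$ and $\hat C_{bc}$, $b\ne c$. Since $\|y_b\|\le1$, we have $E\eta_0^2\le C/N$. Put
$$B_b=\Theta_{I_b}/\sqrt{|I_b|},\qquad L=\hat U^\top B_1,\qquad a_k^*=L(e_k-\bar\pi).$$

**Lemma C.1.** *Under Assumption 2, the following hold when $\eta_0\le c$.*

*(i) The simplex $(a_k^*)$ belongs to $\mathcal A$. Every $a$ with $\|a\|\le1$ has bounded barycentric coordinates $t$ with respect to it. The matrix $T$ whose rows are the coordinates of the $\hat a_k$ satisfies $\|T\|,\|T^{-1}\|\le C$.*

*(ii) There is a bounded $d\times K$ matrix $Q$ with $Q\mathbf 1=0$ and*
$$a^\top Qv=(t-\bar\pi)^\top v\quad\text{for all }a\text{ and }v. \tag{4}$$
*Moreover, $\|F_b\|\le C$ and $\|F_b\operatorname{cov}(y_b,\pi)-Q\|\le C\eta_0$.*

*(iii) We have $\ell(\hat\Theta,\Theta)\le C(\eta_0+\min_P\|T-P\|)$.*

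*Proof.* (i) For $b\ne c$, the covariance $C_{bc}=B_b\Sigma B_c^\top$ has $d$th singular value at least $\lambda^3$. By Weyl's inequality, that of $\hat U^\top C_{12}=L\Sigma B_2^\top$ is at least $\lambda^3-2\eta_0$. The range of $\Sigma$ is $\mathbf 1^\perp$, and $\|\Sigma B_2^\top\|\le\sqrt K$. Hence $\|Lv\|\ge\lambda^3\|v\|/(2\sqrt K)$ on $\mathbf 1^\perp$. Also $\|a_k^*\|\le1$. So both simplices lie in $\mathcal A$, and each has bounded coordinates with respect to the other.

(ii) Define $Qv$ by $(Qv)^\top Lw=v^\top w$ for all $w\perp\mathbf 1$. Since $a=L(t-\bar\pi)$, this gives (4). It also gives
$$\operatorname{cov}(y_b,\pi)=B_b\Sigma=C_{b1}\hat UQ.$$
The matrix $C_{b1}\hat U=B_b\Sigma L^\top$ has smallest singular value at least $c'>0$. So $F_b$ is a bounded left inverse of $\hat C_{b1}\hat U$, and the last bound follows.

(iii) If $Z$ is independent of $y_b$ given $\pi$ and $E[Z\mid\pi]=v^\top\pi$, then (ii) gives
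$$\|\hat\beta(Z)-Qv\|\le C\eta_0\|v\|+C\|\widehat{\operatorname{cov}}(y_b,Z)-\operatorname{cov}(y_b,Z)\|. \tag{5}$$
For $Z=R_j$, the right side has root mean square over $j$ at most $C\eta_0$. So does $\bar R_j-ER_j$. By (4), the untruncated estimate is within $C\sqrt J\eta_0$ of $\Theta T^\top$ in Frobenius norm. Truncation can only reduce its distance to $\Theta P^\top$. ∎

**Upper bound in Theorem 3, and Corollary 1.** We prove both together; in Theorem 3, $\omega_l=0$. Let $\eta$ be $\eta_0$ plus the sampling errors of the four matrices $\widehat{\operatorname{cov}}_h(y_2,\pi)$ and of the fold mean $\bar\pi^{(4)}$. Then $E\eta^2\le C/N$. If $\eta>c$, the loss is at most $C\eta$. We therefore condition on $(\Pi,R)$ and assume $\eta\le c$. All entries of the covariate matrix are now independent.

*Means.* Put $Q_h=F_2\widehat{\operatorname{cov}}_h(y_2,\pi)$. Then $Q_h=Q+O(\eta)$, and $Q_h\mathbf 1=0$ exactly. Expanding the square in $\hat s_l$ and using the independence of folds 3 and 4, we obtain
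$$E\hat x_l^{(h)}=\delta Q_hm_l^0,\qquad E\hat s_l=\delta^2Q_3\big(m_l^0-\mathbf 1\,\bar\pi^{(4)\top}m_l^0\big)^2+Q_3\omega_l .$$
By (4), for any $m$,
$$a^\top Q(m-\mathbf 1\bar\pi^\top m)^2-(a^\top Qm)^2=\kappa_2(t,m)-\kappa_2(\bar\pi,m).$$
Let $b_\omega$ be the added term in Corollary 1. Uniformly over $\|a\|\le1$, it follows that
$$\delta^{-4}E\hat S(a)=\frac1W\sum_l\{\kappa_2(t,m_l^0)-\kappa_2(\bar\pi,m_l^0)\}\,(Qm_l^0)(Qm_l^0)^\top+O(\eta+b_\omega). \tag{6}$$

*Variances.* Each coordinate of $\hat x_l^{(h)}$ and $\hat s_l$ has variance at most $C/N$. The expression in braces in the definition of $\hat S$ is a quadratic polynomial in $a$. Its coefficients have mean $O(\delta)$ and variance at most $C/N$.

These coefficients are independent of $\hat x_l^{(1)}\hat x_l^{(2)\top}$. The entries of that matrix have second moment at most $C(\delta^2+N^{-1})^2$ and variance at most $C(\delta^2+N^{-1})/N$. For independent variables,
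$$\operatorname{var}(UU')=\operatorname{var}(U)\,EU'^2+(EU)^2\operatorname{var}(U').$$
Averaging over $l$, each coefficient of $\hat S$ has variance at most $C(\delta^2+N^{-1})^2/(NW)$.

Let $\zeta$ be the supremum over $\|a\|\le1$ of the distance between $\delta^{-4}\hat S(a)$ and the leading term of (6). The number of coefficients is bounded, so
$$E\zeta^2\le C\Big\{\eta^2+b_\omega^2+\frac{(\delta^2+N^{-1})^2}{\delta^8NW}\Big\}.$$

*Inversion.* The leading term of (6) is the same at all true vertices. Put $A_k=V(t_k)-V(t_K)$. The minimality in Step 4 gives
$$\Big\|\frac1W\sum_l(m_l^{0\top}A_km_l^0)(Qm_l^0)(Qm_l^0)^\top\Big\|\le4\zeta .$$
Let $D$ have rows $a_k^*$. By (4), $DQm=m-\mathbf 1\bar\pi^\top m$, and we have $A_k\mathbf 1=0$. Taking the inner product with $D^\top A_kD$ and using (2) gives $\lambda\|A_k\|_F^2\le C\zeta\|A_k\|_F$. Lemmas A.1 and C.1 now give $\ell\le C(\eta+\zeta)$.

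Take expectations, and use $\ell\le\sqrt K$ for the truncation at one. The last claim of Corollary 1 follows from the variance of an average of independent centred terms. ∎

**Upper bound in Theorem 4.** Let $\eta$ be $\eta_0$ plus the sampling errors of $\overline{X_l^s}$ and $\widehat{\operatorname{cov}}(y_2,X_l^s)$ for $s\le r_l$. Again $E\eta^2\le C/N$. The $\mu_{ls}$ are bounded, because $\bar\pi^\top\mu_{ls}$ and $\mu_{ls}^\top\Sigma\mu_{ls}$ are.

Suppose that $\eta\le c\gamma_+$. By (4) and (5), the fitted moments at $a$ are $t^\top\mu_{ls}+O(\eta)$. Their cumulants thus equal (1) up to $O(\eta)$. The minimality in Step 4 gives
$$|\kappa_s(t_k,m_l^0)-\kappa_s(t_{k'},m_l^0)|\le C\eta/\delta_l^s\quad\text{for all }k,k',l\text{ and }2\le s\le r_l.$$
Hence $\|\Phi_n(T,M^0)\|\le C\eta/\delta(n)$ for all nonzero $n\le r-1$, and this remains true after the rows of $T$ are permuted.

First take a decisive $n$ attaining $\gamma_+$. The pair $(T,M^0)$ lies in a compact set. By Lemma A.3(iii), if $c$ is small enough, a row permutation puts $T$ in any prescribed neighbourhood of $I$.

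Next take $n$ with $|n|=K$ attaining $\gamma$. By Lemma A.3(i) and compactness of $\mathcal M$, we have $\|\Phi_n(T,M^0)\|\ge c'\|T-I\|$ in a fixed neighbourhood of $I$. Thus $\ell\le C\eta/\gamma$, and Markov's inequality finishes the proof. If $\gamma_+=\gamma$ and $x>c\gamma\sqrt N$, the bound is trivial. ∎

**Proof of Corollary 2.** Relabel so that $P=I$. We may assume $\ell\le\lambda/2$. For $v=\hat\pi_i-\pi_i\perp\mathbf 1$, we then have $\|\hat\Theta v\|\ge\lambda\sqrt J\|v\|/2$. The definition of $\hat\pi_i$ gives
$$\|\hat\Theta v\|^2\le2\|v\|\,\|\hat\Theta^\top(R_i-\hat\Theta\pi_i)\|\le2\|v\|\big\{\|\Theta^\top(R_i-\Theta\pi_i)\|+CJ\ell\big\}.$$
By Hoeffding's inequality and a union bound, the first term in braces is at most $C\sqrt{J\log N}$ for all $i$, with the stated probability. ∎

## D Proofs of the lower bounds

We use Le Cam's two-point bound and Assouad's lemma (Tsybakov, 2009, Chapter 2).

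### D.1 A common construction

Let $G$ be uniform on the $K$ points $(e_k+\mathbf 1/K)/2$. In each block, let the rows of $\Theta$ cycle through $\mathbf 1/4+e_k/2$, $k<K$. Let $f$ be the logistic density. It satisfies $f(x+y)\le e^{|y|}f(x)$ and $|f^{(i)}|\le C_if$. Given $\pi$, let the covariates be independent, with a covariate of loading $m=\delta m^0$ having density
$$p_I(x\mid\pi,m)=\sum_k\pi_kf(x-m_k).$$

Take a real $T\in\mathcal T$ with $\|T-I\|=\epsilon$ small. Put $\pi'=T^{-\top}\pi$, $\Theta'=\Theta T^\top$ and $m'=Tm$. These are valid parameters, and $\Theta'\pi'=\Theta\pi$. The columns of $T^\top-P$ lie in $\mathbf 1^\perp$, so
$$\ell(\Theta',\Theta)\ge c\epsilon. \tag{7}$$

Let $\xi_k$ be the signed measure with mass $T_{kj}$ at $m_j-m_k'$, and put $g_k=f*\xi_k$. For small $\epsilon$, each $g_k$ is a positive centred density. Also
$$p_I(x\mid\pi,m)=\sum_k\pi_k'g_k(x-m_k').$$
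Define the alternative density
$$p_T(x\mid\pi,m)=\sum_k\pi_k'g_1(x-m_k').$$
It has every order with respect to $\pi'$. Both models satisfy Assumption 2 for small $\lambda$. We compare them conditionally on $\Pi$, which has the same law in both. The items then contribute no divergence.

**Lemma D.1.** *Let $q\ge2$. Suppose that $\kappa_s(t_k,m^0)$ does not depend on $k$ for $2\le s<q$. Then $|p_T-p_I|\le C\epsilon\delta^qf$ and $\mathrm{KL}(p_T\|p_I)\le C\epsilon^2\delta^{2q}$.*

*Proof.* The measures $\xi_k$ share their moments of order below $q$. The atom with $j=k$ lies within $C\epsilon\delta$ of zero. The other atoms have mass $O(\epsilon)$ and lie within $C\delta$ of zero. Thus $\int|y|^q\,d|\xi_k|\le C\epsilon\delta^q$. Taylor's formula gives $|g_k-g_1|\le C\epsilon\delta^qf$, and the first claim follows. Since $p_I\ge cf$, bounding the divergence by $\chi^2$ gives the second. ∎

### D.2 Lower bound in Theorem 4

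Fix an interior point $M^0$ of $\mathcal M$. Sort the numbers $\delta_l^s$, $2\le s\le r_l$, in decreasing order, placing smaller $s$ first in ties. The first $K-1$ correspond to a vector $n$ with $|n|=K-1$. All the others are at most $\gamma$.

By Lemma A.3(i), a smooth real curve of zeros of $\Phi_n(\cdot,M^0)$ passes through $I$. Take $T$ on it at distance $\epsilon$ from $I$. There are finitely many possible $n$, so all constants are uniform. For small $\epsilon$ we have $M^0T^\top\in\mathcal M$.

If $n_l=r_l-1$, leave the density of covariate $l$ unchanged. It has order $r_l$ with respect to $\pi'$, since the $g_k$ share their moments up to that order. Otherwise use $p_T$ and apply Lemma D.1 with $q=n_l+2$, for which $\delta_l^q\le\gamma$. The total divergence is at most $CN\epsilon^2\gamma^2$. Choose $\epsilon=c\min\{1,(\gamma\sqrt N)^{-1}\}$ and use (7). ∎

### D.3 Lower bound in Theorem 3

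Let the $m_l^0$ cycle through the $K(K-1)/2$ vectors $(e_a+e_b)/2$, $a\le b<K$. A symmetric $A$ with $A\mathbf 1=0$ is determined by its quadratic form on these vectors. So (2) holds for small $\lambda$. Take
$$T=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/K .$$
Then $\|Tm_l^0\|\le1$ and $T^\top AT=(1-\epsilon)^2A$, so the alternative also lies in the class. We prove the three terms of the rate separately.

*The term $N^{-1/2}$.* In the null model, add $\pm cN^{-1/2}\mathbf 1$ to each row of $\Theta$. This preserves the class, and changing one sign costs divergence at most $Cc^2$. The squared loss dominates the average squared error of the row means, which are invariant under column permutations. Assouad's lemma gives risk at least $c'/N$.

*The term $(\delta^2\sqrt{NW})^{-1}$.* Lemma D.1 with $q=2$ bounds the total divergence by $CNW\epsilon^2\delta^4$. Take $\epsilon=c\min\{1,(\delta^2\sqrt{NW})^{-1}\}$. This completes the proof if $N\delta^2\ge1$. It also does so if $N\delta^2<1$ and $W\le W_0(K)$, since $\epsilon$ is then bounded below.

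*The term $(\delta^4N^{3/2}\sqrt W)^{-1}$.* Let $N\delta^2<1$ and $W>W_0$. Now draw the $m_l^0$ independently and uniformly from $\{\pm(e_a+e_b)/2:1\le a\le b\le K\}$. For large $W_0$, both models lie in the class with probability at least $0.99$. Given $\Pi$, the $W$ columns of covariates are independent mixtures. We bound the divergence for one column, writing $E_m$ for expectation over its loading.

Put
$$\alpha_i=\frac{p_I(x_i\mid\pi_i,m)}{f(x_i)}-1,\qquad \alpha_i'=\frac{p_T(x_i\mid\pi_i,m)}{f(x_i)}-1 .$$
Both have mean zero under $f$. Their derivatives of each fixed order in $(\epsilon,m)$ are bounded uniformly in $x_i$ and $\pi_i$. They share the linear term $\alpha_i^{(1)}=-(\pi_i^\top m)f'(x_i)/f(x_i)$. Taylor expansion in $m$ gives
$$\alpha_i,\ \alpha_i'=\alpha_i^{(1)}+O(\delta^2),\qquad \alpha_i'-\alpha_i=d_i^{(2)}+d_i^{(3)}+O(\epsilon\delta^4).$$
Here $d_i^{(s)}=O(\epsilon\delta^s)$ is homogeneous of degree $s$ in $m$, and
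$$d_i^{(2)}=\frac{f''(x_i)}{2f(x_i)}\sum_k\pi_{ik}'\{\kappa_2(t_1,m)-\kappa_2(t_k,m)\}.$$
The prior is invariant under coordinate permutations, and the $t_k$ are permutations of one another. Hence $E_md_i^{(2)}=0$. By sign symmetry, every odd polynomial in $m$ also has mean zero.

For a nonempty set $S$ of subjects, put $\Delta_S=E_m\big[\prod_{i\in S}\alpha_i'-\prod_{i\in S}\alpha_i\big]$.

- If $|S|=1$, the preceding facts give $|\Delta_S|\le C\epsilon\delta^4$.
- If $S=\{i,j\}$, the leading term $d_i^{(2)}\alpha_j^{(1)}+\alpha_i^{(1)}d_j^{(2)}$ is odd. So again $|\Delta_S|\le C\epsilon\delta^4$.
- If $|S|=s\ge3$, telescoping gives $|\Delta_S|\le sC^s\epsilon\delta^{s+1}$.

Let $\Lambda$ and $\Lambda'$ be the two mixture densities relative to $f^{\otimes N}$. Then $\Lambda'-\Lambda=\sum_S\Delta_S$, and the summands are orthogonal in $L^2(f^{\otimes N})$. Since $N\delta^2<1$,
$$\|\Lambda'-\Lambda\|_2^2\le CN^2\epsilon^2\delta^8+\epsilon^2\sum_{s\ge3}\frac{N^s}{s!}s^2C^{2s}\delta^{2s+2}\le C'\epsilon^2N^3\delta^8 .$$
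Moreover, $E_m\log(1+\alpha_i)\ge-C\delta^2$, because the linear term has mean zero. Jensen's inequality gives $\Lambda\ge e^{-CN\delta^2}\ge c$ pointwise.

The $\chi^2$ divergence of one column is therefore at most $C\epsilon^2N^3\delta^8$. The total Kullback–Leibler divergence is at most $C\epsilon^2WN^3\delta^8$. Take $\epsilon=c\min\{1,(\delta^4N^{3/2}\sqrt W)^{-1}\}$, so that the two mixtures are within total variation $1/2$. By (7), any estimator has loss at least $c\epsilon/2$ with probability at least $1/4$ under one of them. After discarding prior mass $0.01$, this holds with probability at least $0.24$ for some model in the class. ∎
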